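# A Short Proof of the VC Dimension Bound for Real-Valued Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dooley et al. (2026) proved that multi-layer softmax-attention transformers over the reals have VC dimension $O(n^4)$ and split VC dimension $O(n^6)$ on inputs of length $n$. The existing proofs divide the network into exponentially many smooth branches, add variables while checking that certain sets remain manifolds, and then invoke the Karpinski–Macintyre theorem. We give a proof with none of these steps. An elementary lemma bounds the VC dimension of any locally Lipschitz family in terms of the connected components of its level sets, and it applies to a transformer directly. The only other ingredient is Khovanskii's bound for exponential equations, on which the existing proofs also rest. We include a one-page proof of the case we use.

## 1 Introduction

A transformer with real weights and exact arithmetic has infinitely many bits available, so its VC dimension cannot be bounded by counting them. Bounds of this kind come instead from counting connected components in parameter space. Goldberg and Jerrum (1995) did this for polynomial families, using a theorem of Warren (1968). Karpinski and Macintyre (1997) treated smooth families, and combined their theorem with a bound of Khovanskii (1980, 1991) to handle sigmoid networks.

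Dooley et al. (2026, Thm. 3.1) carried this method over to transformers and obtained the bound $O(n^4)$. The shortest derivation we know of is due to Pasten, Kozachinskiy and Rojas (2026, Thm. 4.1). They explain how to add square roots to the proof of the Karpinski–Macintyre bound given by Anthony and Bartlett (1999, Thm. 8.14).

In both proofs, the passage from components to VC dimension is a cited theorem about smooth functions and their regular level sets. Consequently, every ReLU must first be resolved into cases, and every auxiliary variable must be introduced in a way that preserves regularity.

We show that smoothness is not needed for this passage. Our proof has two steps.

- If the output is locally Lipschitz in the $k$ parameters, and prescribing the outputs on at most $k$ inputs always leaves at most $B$ components, then the VC dimension is at most $2\log B+6k$ (Lem. 3.2). The proof takes no derivatives.
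- For a transformer, each such level set is the projection of a set defined by one or two equations per operation. Projection cannot increase the number of components, so Khovanskii's bound supplies $B$ (Lem. 3.3).

Table 1 compares the three proofs.

**Table 1: What each proof requires.** AB stands for Anthony and Bartlett (1999).

| | Dooley et al. | Pasten et al. | This paper |
|---|---|---|---|
| ReLUs | exponentially many branches | exponentially many branches | two equations each |
| Components to VC dimension | Karpinski–Macintyre, Thm. 2 (cited) | AB, Thm. 7.6 (cited) | Lem. 3.2 (proved) |
| Auxiliary variables | must preserve manifolds | must preserve regularity; AB, Thm. 7.13 (cited) | need only exist |
| Khovanskii's bound | cited | cited | cited, and reproved in App. A |

The bounds are not new, and the ingredients have precedents. Perturbing equations so that at most $k$ hold at once goes back to Warren. Finding a component inside a cell by making as many constraints tight as possible is a device from real algebraic geometry (Basu, Pollack and Roy, 2006, Ch. 13). Variables for intermediate values were used by Karpinski and Macintyre. Dooley et al. (App. E) encode ReLUs by equations in a separate, one-variable argument about bit indexing. Our contribution is to put the counting step in a nonsmooth form, which makes such an encoding sufficient for the main theorem.

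## 2 Background

### 2.1 Notation

Logarithms are binary, and $[n]=\{1,\dots,n\}$. For $x\in\mathbb R^N$, we write $e^x$ for $(e^{x_1},\dots,e^{x_N})$. A *level set* of functions $g_1,\dots,g_r\colon\mathbb R^k\to\mathbb R$ is a set
$$\{\theta\in\mathbb R^k \mid g_1(\theta)=c_1,\ \dots,\ g_r(\theta)=c_r\}$$
with $c_1,\dots,c_r\in\mathbb R$. For $r=0$, it is $\mathbb R^k$. "Component" always means connected component.

### 2.2 VC dimension and previous results

**Definition 2.1.** Let $\mathcal X$ be a set and $f\colon\mathcal X\times\mathbb R^k\to\mathbb R$. We say that $f$ *shatters* $x_1,\dots,x_m\in\mathcal X$ if for every $\sigma\in\{-1,1\}^m$ there is a $\theta_\sigma\in\mathbb R^k$ such that
$$f(x_i,\theta_\sigma)>0\iff\sigma_i=1\qquad(i\in[m]).$$
The *VC dimension* $\mathrm{VC}(f)$ is the supremum of such $m$.

We use Khovanskii's bound in the following form.

**Theorem 2.2 (Khovanskii).** *Let $P_1,\dots,P_\ell$ be real polynomials of degree at most $2$ in $2N$ variables. Then*
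$$\{x\in\mathbb R^N \mid P_1(x,e^x)=\dots=P_\ell(x,e^x)=0\}$$
*has at most $2^{12N^2}$ components.*

The set need not be a manifold. This is a special case of the statement in Gabrielov and Vorobjov (2004, Cor. 3.3), and App. A proves it from textbook facts.

### 2.3 Transformers

We use the architecture of Vaswani et al. (2017), as formalized by Dooley et al. The input is a sequence $X=(X_1,\dots,X_n)$ of vectors in $\mathbb R^d$. An *attention head* returns, at position $i$,
$$\frac{\sum_j e^{s_{ij}}\,W^{\mathrm V}X_j}{\sum_j e^{s_{ij}}},\qquad s_{ij}=\frac{(W^{\mathrm Q}X_i)\cdot(W^{\mathrm K}X_j)}{\sqrt d},$$
where $j$ ranges over $[n]$, or over $[i]$ if the head is masked. *Layer normalizations* and *feed-forward networks* act on each position by
$$\mathcal N(x)=\gamma\odot\frac{x-\operatorname{mean}(x)}{\sqrt{\operatorname{var}(x)+\varepsilon}}+\beta,\qquad \mathcal F(x)=W_2\max(0,W_1x+b_1)+b_2,$$
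where $\varepsilon>0$ is fixed and $\odot$ and $\max$ act coordinatewise. A *layer* sends $X$ to $\mathcal N_2(Y+\mathcal F(Y))$, where $Y=\mathcal N_1(X+\mathcal A(X))$ and $\mathcal A$ is a sum of $H$ heads. A *transformer* applies $L$ layers and then a real-valued affine function to the last position.

An *untrained* transformer $T$ specifies $L$, $H$ and $d$. Its weights form a vector $\theta\in\mathbb R^k$, with $k$ independent of $n$, and fixing them gives a *trained* transformer $T_\theta$. We write $T^{(n)}_\theta(X)$ for the output on an input of length $n$, and $\mathrm{VC}(T^{(n)})$ for the VC dimension of $(X,\theta)\mapsto T^{(n)}_\theta(X)$.

## 3 Main results

### 3.1 VC dimension of transformers

**Theorem 3.1 (Dooley et al., Thm. 3.1).** *Every untrained transformer $T$ satisfies $\mathrm{VC}(T^{(n)})\in O(n^4)$.*

We begin with the counting step.

**Lemma 3.2.** *Let $f\colon\mathcal X\times\mathbb R^k\to\mathbb R$, with $f(x,\cdot)$ locally Lipschitz for every $x$. Suppose that every level set of at most $k$ of the functions $f(x,\cdot)$ has at most $B$ components. Then $\mathrm{VC}(f)\le 2\log B+6k$.*

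*Proof.* Let $x_1,\dots,x_m$ be shattered, with $m\ge1$ and witnesses $\theta_\sigma$. Put $f_i=f(x_i,\cdot)$, and let $\delta$ be the least positive number among the finitely many values $f_i(\theta_\sigma)$.

A locally Lipschitz map $\mathbb R^k\to\mathbb R^{k+1}$ has image of measure zero, since the image of a cube is covered by $M^k$ balls of radius $O(1/M)$ for every $M$. Applying this to each $(k+1)$-tuple of the $f_i$, we can choose $c\in(0,\delta)^m$ so that no point satisfies more than $k$ of the equations $f_i=c_i$.

Fix $\sigma\in\{-1,1\}^m$. The closed set
$$C=\{\theta\mid\sigma_i(f_i(\theta)-c_i)\ge0\text{ for all }i\in[m]\}$$
contains $\theta_\sigma$. Choose $p\in C$ for which $I=\{i\mid f_i(p)=c_i\}$ is as large as possible. Then $|I|\le k$. Let $Z$ be the component containing $p$ of the level set $\{\theta\mid f_i(\theta)=c_i\text{ for all }i\in I\}$. By the maximality of $I$,
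$$Z\cap C=\{\theta\in Z\mid\sigma_i(f_i(\theta)-c_i)>0\text{ for all }i\notin I\}.$$
The left side is closed in $Z$ and contains $p$, and the right side is open in $Z$. Since $Z$ is connected, both sides equal $Z$. Hence, for $i\notin I$, the function $f_i-c_i$ has sign $\sigma_i$ throughout $Z$.

Thus $\sigma$ can be recovered from the triple $(I,\sigma|_I,Z)$. Counting triples gives
$$2^m\le B\sum_{j\le k}\binom mj2^j\le B\,8^k\sum_{j=0}^m\binom mj4^{-j}=B\,8^k(5/4)^m\le B\,8^k\,2^{m/2},$$
so $m\le2\log B+6k$. ∎

A *program of length $t$* for a function $g\colon\mathbb R^k\to\mathbb R$ is a list of steps $z_1,\dots,z_t$ with $z_t=g(\theta)$. Each $z_j$ is a real constant or one of
$$a\pm b,\qquad ab,\qquad a/b,\qquad e^a,\qquad\sqrt a,\qquad\max(0,a),$$
where $a$ and $b$ are among $\theta_1,\dots,\theta_k,z_1,\dots,z_{j-1}$. For every $\theta$, all divisors must be nonzero and all radicands positive. Each operation is locally Lipschitz on this domain, so $g$ is locally Lipschitz.

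**Lemma 3.3.** *If $g_1,\dots,g_r\colon\mathbb R^k\to\mathbb R$ have programs of length at most $t$, then each of their level sets has at most $2^{12(k+2rt)^2}$ components.*

*Proof.* For each step of each program, take two fresh variables $z,u$ and impose the following equations.

| Step | Equations |
|---|---|
| $z$ is a constant, $a\pm b$, $ab$ or $e^a$ | the step itself |
| $z=a/b$ | $bz=a$ |
| $z=\sqrt a$ | $z^2=a,\quad z=u^2$ |
| $z=\max(0,a)$ | $z(z-a)=0,\quad 2z-a=u^2$ |

If $a$ and $b$ have their correct values, then a step's equations hold for some $u$ exactly when $z$ has its correct value. By induction along the programs, the system is solvable for every $\theta$, and in every solution the last step of the $i$-th program equals $g_i(\theta)$.

Now add equations setting these last steps equal to $c_1,\dots,c_r$. The solution set has the form in Thm. 2.2 with $N\le k+2rt$, and its projection to the $\theta$-coordinates is the level set. A continuous image of a set has no more components than the set itself. ∎

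The two lemmas, with $r\le k$, show that if every $f(x,\cdot)$ has a program of length at most $t$, then
$$\mathrm{VC}(f)\le24(k+2kt)^2+6k\in O(k^2t^2).\tag{1}$$

*Proof of Thm. 3.1.* Fix an input $X$ and treat its entries as constants. The formulas in Sec. 2.3 are then a program for $\theta\mapsto T^{(n)}_\theta(X)$: every radicand is positive, and every divisor is a positive constant, a nonempty sum of exponentials or a positive square root. A head takes $O(n^2d+nd^2)$ steps, and the position-wise maps take $O(nd^2)$. So the program has length
$$t\in O\bigl(LH(n^2d+nd^2)\bigr).$$
As $L$, $H$, $d$ and $k$ are fixed, Eq. (1) gives $\mathrm{VC}(T^{(n)})\in O(n^4)$. ∎

The architecture enters only through $k$ and $t$, so masking, residual connections and the placement of normalizations do not affect the proof. Discrete inputs are also covered, because the program may depend on the input arbitrarily. Once a string is fixed, each entry of its word and position embeddings is a constant if it is fixed and a coordinate of $\theta$ if it is learned. As in the proof of Dooley et al., the exponent $4$ uses the fact that $k$ is independent of $n$. If one instead learns a separate vector for each position, then $k\in O(n)$ and Eq. (1) gives $O(n^6)$.

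### 3.2 Inputs as parameters

Given a trained transformer $T_\theta$ and a set of positions $K\subseteq[n]$, let $f_K(X,Y)$ be its output on the sequence that has the vectors $Y$ at the positions in $K$ and the vectors $X$ elsewhere. Regard $Y$ as the parameter. The *split VC dimension* of $T^{(n)}_\theta$ is $\max_K\mathrm{VC}(f_K)$ (Kozachinskiy et al., 2025).

**Corollary 3.4 (Dooley et al., Thm. 3.4 and Cor. 3.5).** *For every trained transformer, $\mathrm{VC}(f_K)\in O(n^4|K|^2)$ uniformly in $K$. Its split VC dimension is therefore in $O(n^6)$.*

*Proof.* If $K$ is empty, the VC dimension is $0$. Otherwise, use the same program with the weights and $X$ as constants, and apply Eq. (1) with $k=d|K|$ and $t\in O(n^2)$. ∎

## 4 Bit indexing

Dooley et al. prove their bound on static bit indexing by a separate argument. Here it follows from the case $k=r=1$ of Lem. 3.3.

**Proposition 4.1 (Dooley et al., Sec. 5.2).** *Let $g(x)$ be the output of $T^{(n)}_\theta$ as a function of one input coordinate $x$, with all others fixed. Suppose that, for $x\in[0,1)$, we have $g(x)>0$ exactly when the $b$-th bit of $x$ is $1$. Then $b\in O(n^4)$.*

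*Proof.* At the points $(j+\frac12)2^{-b}$, for $0\le j<2^b$, the values of $g$ are alternately nonpositive and positive. Take $c>0$ smaller than all the positive ones. The level set $g^{-1}(c)$ avoids these points but meets the interval between any two consecutive ones. It therefore has at least $2^b-1$ components. Since $g$ has a program of length $O(n^2)$, Lem. 3.3 allows at most $2^{O(n^4)}$. ∎

## 5 Future research

Our proof does not improve the exponent $4$. That exponent is the product of two factors: attention uses $O(n^2)$ operations, and the exponent in Thm. 2.2 is quadratic in $N$. Any better component bound for the particular level sets that arise from attention would improve Thm. 3.1 directly through Lem. 3.2.

## Use of artificial intelligence

This paper, including its proofs, was written by an AI system.

## A Proof of Thm. 2.2

This is Khovanskii's argument, specialized to exponentials and with no effort spent on constants. Lotz and Natarajan (2026) give a full account of the general case, also working on compact curves.

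For a smooth map $F\colon\mathbb R^M\to\mathbb R^M$, a solution of $F(x)=b$ is *regular* if $\det DF(x)\ne0$. Let $\nu(F)$ be the supremum over $b$ of the number of regular solutions. Besides the inverse and implicit function theorems, we use three classical facts.

- **Sard's theorem.** Almost every point of the target of a smooth map is a *regular value*, meaning that the differential is surjective at all its preimages (Milnor, 1965).
- **Compact curves.** A compact one-dimensional manifold without boundary is a finite disjoint union of circles (Milnor, 1965).
- **Bézout's inequality.** If the coordinates of $F$ are polynomials of degree at most $\Delta$, then $\nu(F)\le\Delta^M$ (Bochnak, Coste and Roy, 1998, Sec. 11.5).

**Lemma A.1.** *Let $g,J\colon\mathbb R^M\to\mathbb R$ and $G\colon\mathbb R^M\to\mathbb R^{M-1}$ be smooth. Suppose that the fibers of $G$ are compact and that $\det D(g,G)$ is a positive function times $J$. Then $\nu(g,G)\le\nu(J,G)$.*

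*Proof.* Take $r$ regular solutions of $(g,G)=(a,b)$. They persist under small changes of $b$, so by Sard's theorem we may assume that $b$ is a regular value of $G$. Then $\Gamma=G^{-1}(b)$ is a disjoint union of circles. The vector field $\xi$ defined by
$$\xi\cdot v=\det(v,\nabla G_1,\dots,\nabla G_{M-1})$$
is tangent to $\Gamma$ and nowhere zero on it. The derivative of $g$ along $\xi$ has the sign of $J$.

The $r$ solutions cut the circles containing them into $r$ disjoint open arcs. On each arc, $g$ equals $a$ at both ends, and it is nonconstant because the ends are regular solutions. So $J$ takes both signs on each arc, and hence takes every value $\eta$ sufficiently close to $0$. Choose such an $\eta$ that is a regular value of $J|_\Gamma$. Then each arc contains a regular solution of $(J,G)=(\eta,b)$. ∎

**Lemma A.2.** *Let $\Phi(x)=p(x,e^x)$, where $p\colon\mathbb R^{2N}\to\mathbb R^N$ is a polynomial map of degree at most $4$. Then $\nu(\Phi)\le2^{12N^2}$.*

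*Proof.* Define $F\colon\mathbb R^{2N+1}\to\mathbb R^{2N+1}$ by
$$F(x,y,s)=\bigl(y_1e^{-x_1},\ \dots,\ y_Ne^{-x_N},\ p(x,y),\ \|x\|^2+\|y\|^2+s^2\bigr).$$
For large $R$, any finite set of regular solutions of $\Phi=c$ lifts to solutions of $F=(1,\dots,1,c,R)$ with $y=e^x$ and $s>0$. The lifts are regular. Indeed, if $DF$ annihilates $(\dot x,\dot y,\dot s)$, then its first $N$ rows give $\dot y_j=e^{x_j}\dot x_j$. The next $N$ rows give $D\Phi\,\dot x=0$, so $\dot x=\dot y=0$, and the last gives $\dot s=0$. Thus $\nu(\Phi)\le\nu(F)$.

The gradient of $y_je^{-x_j}$ is $e^{-x_j}$ times a vector with entries in $\{0,1,-y_j\}$. So each row of $DF$ is a positive function times a row of polynomials, and the degrees of these rows sum to at most $S=4N+1$. Hence $\det DF$ is a positive function times a polynomial $J$ of degree at most $S$. By Lem. A.1, replacing the first coordinate of $F$ by $J$ does not decrease $\nu$. The rows of the new Jacobian have the same form, and their degrees sum to at most $2S$.

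Repeat this for each remaining coordinate $y_je^{-x_j}$, first moving it to the front. The last coordinate is never replaced, so the fibers in Lem. A.1 are always compact. The degree bound doubles each time. After $N$ replacements we have a polynomial map of degree at most $2^NS\le2^{4N}$, and Bézout's inequality gives
$$\nu(\Phi)\le2^{4N(2N+1)}\le2^{12N^2}.\qquad∎$$

*Proof of Thm. 2.2.* The set in question is the zero set $Z$ of $P(x)=\sum_iP_i(x,e^x)^2$. Suppose it has at least $r\ge1$ components. By repeatedly splitting a disconnected piece, partition $Z$ into $r$ nonempty closed sets $Z_j$. Choose points $a_j\in Z_j$ and pairwise disjoint open sets $U_j\supseteq Z_j$. Put $U=\bigcup_jU_j$ and $A=1+\max_j\|a_j\|$.

Since $P>0$ on the compact set $\{x\mid\|x\|\le A+1\}\setminus U$, there is a $\lambda>0$ with $\lambda P>A^2$ on that set. For any $c$ with $\|c\|<1$, the function
$$E(x)=\lambda P(x)+\|x-c\|^2$$
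is less than $A^2$ at each $a_j$. It exceeds $A^2$ outside $U$, and in particular on the boundary of each $U_j$. As $E(x)\to\infty$ when $\|x\|\to\infty$, it attains its minimum over the closure of $U_j$ at a point of $U_j$. This gives $r$ distinct critical points of $E$, that is, $r$ solutions of
$$\Phi(x):=x+\tfrac{\lambda}{2}\nabla P(x)=c.$$
The map $\Phi$ does not depend on $c$, so Sard's theorem lets us take $c$ to be a regular value of it. Differentiation does not raise the degree of a polynomial in $(x,e^x)$, so Lem. A.2 applies to $\Phi$. Therefore $r\le\nu(\Phi)\le2^{12N^2}$. ∎
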